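# Cooperation on hypergraphs at any selection strength under group mutual comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditions for cooperation in structured populations are usually derived in the limit of vanishing selection. In this limit, Wang et al. found that public goods games on hypergraphs are especially favorable to cooperators under group mutual comparison (GMC), in which an individual picks a successful group and copies a random member. We solve this rule beyond weak selection, in the following sense, for the linear game with fitness $1+\delta\times\text{payoff}$. On every finite connected weighted hypergraph, and for every $\delta$ that keeps group fitness positive, GMC obeys an exact balance law. The law gives two-sided bounds on fixation probabilities and confines the transition to cooperation between explicit local thresholds. When these coincide, as on every vertex-transitive hypergraph, the large-population critical enhancement factor is known exactly and does not depend on $\delta$. On unweighted hypergraphs it never exceeds the largest number of groups per individual. Two further results concern large groups, bounded enhancement factors and $\delta\le\delta_0<1$. The mean-field threshold for GMC is asymptotically exact on heterogeneous hypergraphs whose groups have comparable sizes, much larger than the mixing time. Under each of the other four rules of Wang et al., the fixation probability of a cooperator is exponentially small in the degree-weighted population size.

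## Introduction

Population structure can sustain cooperation that would be lost under complete mixing[1]. When interactions take place in overlapping groups, the structure is a hypergraph, and an individual can judge the success of a group as well as that of a person. Wang, Yi, Hong, Chen and Yan[2] asked whether this provides a new mechanism for cooperation. They compared five updating rules for public goods games (PGGs) by a mean-field calculation under weak selection. One rule, GMC, had a much lower threshold than the others, and overlaps between groups lowered it further. Their later studies[3,4] support this picture, again with an analysis restricted to weak selection.

That restriction is common to the general theories for graphs[5–7] and higher-order networks[8–10]. They describe how fixation probabilities respond to infinitesimal selection, and so do not decide what happens in a large population when payoffs matter appreciably. Small fixed selection strengths have been treated on lattices of dimension at least three[11]. Exact conditions at arbitrary strength are known where the dynamics reduces to one-dimensional chains, as in well-mixed populations[12], cycles[13], and disjoint groups that split rarely[14]. Elsewhere the results are one-sided. Examples are sufficient conditions on lattices[15], and the impossibility of a cooperative advantage under birth-death updating when benefit does not exceed cost[16]. The general fixation problem for games on graphs is computationally hard[17]. Here we show that GMC admits an exact analysis at every selection strength. We know of no earlier exact threshold at arbitrary strength for a comparable class of population structures.

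We use the model of ref. [2]. The population is a finite connected hypergraph with $N$ vertices. Hyperedge $e$ has order $g_e\ge2$ and weight $w_e>0$, and vertex $i$ has hyperdegree $k_i=\sum_{e\ni i}w_e$. The hypergraph is *unweighted* if all $w_e=1$. The random walks with and without self-loops have transition matrices $P$ and $\tilde P$, where

$$p_{ij}=\frac1{k_i}\sum_{e\ni i,j}\frac{w_e}{g_e},\qquad \tilde p_{ij}=\frac{\mathbf 1_{i\ne j}}{k_i}\sum_{e\ni i,j}\frac{w_e}{g_e-1}.$$

In a state $s\in\{0,1\}^N$, cooperators have $s_i=1$. Each hyperedge plays a PGG with unit cost and enhancement factor $r\ge1$. The averaged payoff and the fitness of $i$ are

$$f_i=r(Ps)_i-s_i,\qquad F_i=1+\delta f_i,$$

and $\bar F_e$ is the mean fitness of the members of $e$.

In each round a uniformly chosen vertex updates by one of the rules in Table 1. All five are defined for $0<\delta<1$. GMC only needs $\bar F_e>0$ for all hyperedges and states, and we call any such $\delta>0$ *admissible*.

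| Rule | Probability that $i$ copies $j\ne i$ through hyperedge $e$ |
|---|---|
| Group mutual comparison (GMC) | $\dfrac{w_e}{k_i(g_e-1)}\cdot\dfrac{\bar F_e}{(PF)_i}$ |
| Higher-order death-birth (HDB) | $\dfrac{w_e}{k_i(g_e-1)}\cdot\dfrac{F_j}{(\tilde PF)_i}$ |
| Higher-order imitation (HIM) | $\dfrac{w_e}{k_ig_e}\cdot\dfrac{F_j}{(PF)_i}$ |
| Higher-order pair-comparison (HPC) | $\dfrac{w_e}{k_i(g_e-1)}\cdot\dfrac{F_j}{F_i+F_j}$ |
| Group inner comparison (GIC) | $\dfrac{w_e}{k_ig_e}\cdot\dfrac{F_j}{\bar F_e}$ |

**Table 1. The five updating rules of ref. [2].**

Our object is the probability $\rho(s)$ that cooperation fixes from state $s$. We write $\rho_{\rm C}$ and $\rho_{\rm D}$ for the fixation probabilities of a single, uniformly placed cooperator or defector. We also write $K(s)=\sum_ik_is_i$ and $K=K(\mathbf 1)$. All proofs are in Methods.

## Results

### An exact balance law on any hypergraph

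Let $D_i(s)=(PF)_i$ be the weighted mean fitness of the groups containing $i$. Define

$$\Phi(s)=\frac12\sum_ik_is_i\bigl(1+D_i(s)\bigr),\qquad a_i=r\,p^{(2)}_{ii}-p_{ii},$$

where $p^{(2)}_{ij}$ are the entries of $P^2$. Then $\Phi(\mathbf 0)=0$ and $\Phi(\mathbf 1)=K\bigl(1+\delta(r-1)/2\bigr)$.

**Theorem 1.** *Consider GMC on any hypergraph at any admissible $\delta$.*

*(i) If $\chi_i$ is the total number of times that vertex $i$ changes strategy, then*

$$\rho(s)\,\Phi(\mathbf 1)=\Phi(s)+\frac\delta2\sum_ik_ia_i\,\mathbb E_s[\chi_i].\tag{1}$$

*(ii) Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\delta a_i/(k_iD_i(s)^2)$ over all vertices and states. For $\lambda\le\lambda_-$ and $\lambda'\ge\lambda_+$,*

$$\frac{1-e^{-\lambda\Phi(s)}}{1-e^{-\lambda\Phi(\mathbf 1)}}\;\le\;\rho(s)\;\le\;\frac{1-e^{-\lambda'\Phi(s)}}{1-e^{-\lambda'\Phi(\mathbf 1)}}.\tag{2}$$

*A ratio with zero parameter is read as $\Phi(s)/\Phi(\mathbf 1)$.*

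The bounds have the form of Kimura's formula[18], but no diffusion limit is taken. They rest on two symmetries. First, a cooperator and a defector assign the same fitness to a group that they share, so their influence on each other differs only through the normalizers $k_iD_i$. Second, these normalizers are the partial derivatives of a single function, $\Phi$. Consequently $\Phi$ drifts only because a vertex that changes strategy also changes its own normalizer, and $a_i$ measures this effect.

### Conditions for cooperation at any selection strength

The coefficient $a_i$ changes sign at the *local threshold*

$$r_i=\frac{p_{ii}}{p^{(2)}_{ii}}.$$

Put $r_-=\min_ir_i$ and $r_+=\max_ir_i$. We call a hypergraph *balanced* if $r_-=r_+$, and denote the common value by $r_c$. Every vertex-transitive weighted hypergraph is balanced.

**Theorem 2.** *Consider GMC on any hypergraph at any admissible $\delta$, and let*

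$$\gamma=\frac{\delta}{2(1+\delta r)^2}\min_i\frac{|a_i|}{k_i}.$$

*(a) If $r>r_+$, then $\rho(s)\ge1-e^{-\gamma K(s)}$ for every $s$.*

*(b) If $r<r_-$, then $\rho(s)\le e^{-\gamma K(\mathbf 1-s)}$ for every $s$.*

*(c) If the hypergraph is balanced and $r=r_c$, then $\rho(s)=\Phi(s)/\Phi(\mathbf 1)$ for every $s$. In particular,*

$$\rho_{\rm C}=\frac1N\cdot\frac{2}{2+\delta(r_c-1)},\qquad \rho_{\rm D}=\bigl(1+\delta(r_c-1)\bigr)\rho_{\rm C}.$$

*(d) If $r\le r_-$, then $\rho_{\rm C}\le1/N$. If $r>r_+$ and $(K-2k_{\max})\min_i(a_i/k_i)>(r-1)(1+\delta r)^2$, then $\rho_{\rm C}>1/N$.*

The exponent $\gamma$ depends only on local structure. Consider, for instance, unweighted balanced hypergraphs with bounded orders and hyperdegrees, with $\delta$ and $r-r_c$ fixed. Below $r_c$, a single cooperator fixes with probability exponentially small in $N$. Above $r_c$, it fixes with probability bounded away from zero, and any positive fraction of cooperators takes over with probability exponentially close to one. Thus $r_c$ is the exact critical point at every admissible selection strength. By (d), the threshold $r^*=\inf\{r\ge1:\rho_{\rm C}>1/N\}$ used in ref. [2] equals $r_c+O(1/N)$, uniformly in $0<\delta<1$.

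Vertex $i$ gains from its own contribution only if $r>1/p_{ii}$. Since $p^{(2)}_{ii}>p_{ii}^2$, we always have $r_i<1/p_{ii}$. On a balanced hypergraph, the transition therefore occurs while the game is still a social dilemma for everyone.

### Overlaps and group memberships set the threshold

Suppose that the hypergraph is unweighted and *homogeneous*, with all hyperdegrees equal to $k\ge2$ and all orders equal to $g$. Define the overlap at $i$ by

$$C_i=\frac1{k(k-1)g}\sum_{e,e'\ni i,\ e\ne e'}|e\cap e'|.$$

Its average over vertices is the overlap $C_{\rm ol}$ of ref. [2].

**Corollary 1.** *On such a hypergraph, $r_i=k/(1+(k-1)C_i)$. If all vertices have the same overlap, the hypergraph is balanced and*

$$r_c=\frac{k}{1+(k-1)C_{\rm ol}}.\tag{3}$$

In this class, then, greater overlap lowers the critical point of GMC at every admissible selection strength. Table 2 gives examples. Its first two rows need no symmetry.

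| Unweighted hypergraph | $r_c$ |
|---|---|
| Any $k$-regular graph ($g=2$) | $2k/(k+1)$ |
| Any homogeneous hypergraph in which two hyperedges share at most one vertex | $kg/(k+g-1)$ |
| Square lattice, each group a site and its four neighbors | $125/61$ |
| $d$-dimensional lattice, each group a site and its $2d$ neighbors | $(2d+1)^3/(12d^2+6d+1)$ |
| $d$-dimensional lattice, each group a unit cube | $(4/3)^d$ |

**Table 2. Exact critical enhancement factors under GMC.** Lattices are periodic with side at least five.

Without homogeneity, a simple sufficient rule remains.

**Corollary 2 (the rule $r>k$).** *Suppose that the hypergraph is unweighted, that no vertex belongs to more than $k$ hyperedges, and that $r>k$. Then every $\delta>0$ is admissible, and under GMC*

$$\rho_{\rm C}\ge1-e^{-\gamma_0},\qquad \rho_{\rm D}\le e^{-\gamma_0(N-1)},\qquad \gamma_0=\frac{\delta(r-k)}{2k^2g_{\max}(1+\delta r)^2}.$$

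*For $k\ge2$ and any $1\le r<k$, there is a hypergraph of hyperdegree $k$ on which $\rho_{\rm C}\le1/N$ for every admissible $\delta$.*

A single PGG with $g$ players rewards contribution only when $r>g$, which expresses the classical difficulty of collective action in large groups[19]. Under GMC it suffices that $r$ exceed the number of groups per person, however large the groups are.

### Heterogeneous hypergraphs with large groups

When local thresholds differ, Theorem 2 leaves the window $[r_-,r_+]$ undecided. For large groups the window can be narrowed by averaging the vector $a=(a_i)$ along the random walk.

Let $\pi_i=k_i/K$, and let $\langle g\rangle=\sum_ew_eg_e/\sum_ew_e$ be the mean order. Put $\theta=\sum_i\pi_ip^{(2)}_{ii}$, which is $\theta^{(0,2)}$ in ref. [2]. Then

$$\bar a:=\sum_i\pi_ia_i=r\theta-\frac1{\langle g\rangle}.$$

Let $t_{\rm mix}$ be the least $t$ for which every row of $P^t$ is within total variation distance $1/4$ of $\pi$.

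**Theorem 3.** *For every $R\ge1$ and $\delta_0\in(0,1)$ there are $C_*,c_*>0$ with the following property. Consider GMC on any hypergraph with all orders at least $g$, with $1\le r\le R$ and $0<\delta\le\delta_0$. Let $T\ge0$ be an integer and let $\varepsilon\ge C_*(T+1)/g^2$.*

*(a) If $(P^Ta)_i\ge\varepsilon$ for all $i$, then $\rho(s)\ge1-\exp\bigl(-c_*\delta\varepsilon K(s)/k_{\max}\bigr)$.*

*(b) If $(P^Ta)_i\le-\varepsilon$ for all $i$, then $\rho(s)\le\exp\bigl(-c_*\delta\varepsilon K(\mathbf 1-s)/k_{\max}\bigr)$.*

*When $T=t_{\rm mix}$, both statements also hold with $\bar a$ in place of $(P^Ta)_i$.*

The mean $\bar a$ vanishes at

$$r_{\rm mf}=\frac1{\langle g\rangle\,\theta},$$

which is the large-population form of the mean-field threshold in ref. [2]. Within the stated ranges of $r$ and $\delta$, Theorem 3 locates the transition at $r_{\rm mf}$ with relative error at most $C_*(t_{\rm mix}+1)\langle g\rangle/g^2$. The error tends to zero when $\langle g\rangle=O(g)$ and $t_{\rm mix}=o(g)$.

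### Comparison with the other four rules

**Theorem 4.** *For every $R\ge1$ and $\delta_0\in(0,1)$ there are $g_0,c_*>0$ with the following property. Consider HDB, HIM, HPC or GIC on any hypergraph with all orders at least $g_0$, with $1\le r\le R$ and $0<\delta\le\delta_0$. Then for every $s$,*

$$\rho(s)\le\exp\bigl(-c_*\delta\,K(\mathbf 1-s)/k_{\max}\bigr).$$

No assumption is made about weights, overlaps or mixing. To compare the rules, fix $r>k$ and $0<\delta<1$. Take any sequence of unweighted hypergraphs with hyperdegrees at most $k$ and orders between $g_0$ and a fixed upper bound. As $N$ grows, $\rho_{\rm C}$ stays bounded away from zero under GMC and decays exponentially under each of the other four rules.

## Conclusion

Copying a random member of a successful group has an exact balance law at every admissible selection strength. The law determines the critical enhancement factor on all balanced hypergraphs, including lattices of every dimension, and brackets it on all others. For large groups and bounded enhancement factors, the advantage of GMC observed in ref. [2] becomes an exponential separation from the other four rules.

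The balance law uses both the linearity of the game and the affine fitness $1+\delta f$, and we do not claim it for nonlinear games or exponential fitness. For small groups on unbalanced hypergraphs, the window $[r_-,r_+]$ remains open. The constants $C_*$ and $g_0$ produced by our proofs are very large, so Theorems 3 and 4 should be read as asymptotic statements.

## Methods

Several ingredients have precedents. Quadratic functionals and return probabilities underlie the first-order theories of Chen[5] and Allen et al.[6], and exponential martingales are a familiar tool for fixation probabilities[20]. Theorems 3 and 4 use perturbed test functions[21], together with a discrete version of the exponential test functions used for equations with quadratic gradient terms[22].

### The process on a hypergraph

Letting each vertex update at rate one changes neither $\rho$ nor the law of the $\chi_i$. Let $\nu_i(s)$ be the rate at which $i$ changes strategy, let $s^i$ be the resulting state, and put $\sigma_i=1-2s_i$. The generator is

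$$\mathcal LG(s)=\sum_i\nu_i(s)\bigl[G(s^i)-G(s)\bigr].$$

By connectedness the process reaches $\mathbf 0$ or $\mathbf 1$ in finite mean time, so optional stopping applies.

Put $q_{ie}=w_e/k_i$ for $e\ni i$, and $\langle u,v\rangle=\sum_ik_iu_iv_i$. A bar with subscript $e$ denotes the mean over $e$, so that $(Pu)_i=\sum_{e\ni i}q_{ie}\bar u_e$. We write

$$y_e=\bar s_e,\qquad z=Ps.$$

Both $k_ip_{ij}$ and $k_i\tilde p_{ij}$ are symmetric. Since $\langle u,Pu\rangle=\sum_ew_eg_e\bar u_e^2$, the spectrum of $P$ lies in $[0,1]$. For $i\ne j$ we have $p_{ij}\le\tilde p_{ij}\le2p_{ij}$. Products of vectors are taken entrywise.

### Proof of Theorem 1

Put $Z_i=k_iD_i=\sum_{e\ni i}w_e\bar F_e$. By Table 1,

$$\sum_i\nu_i\sigma_iZ_i=\sum_e\frac{w_e\bar F_e}{g_e-1}\sum_{i,j\in e}(s_j-s_i)=0.\tag{4}$$

The matrix $Q_{ij}=k_i(rp^{(2)}_{ij}-p_{ij})$ is symmetric, and

$$Z_i=k_i+\delta(Qs)_i,\qquad \Phi(s)=K(s)+\tfrac\delta2\,s^{\mathsf T}Qs.$$

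Fix $i$ and $s$. Abbreviate $Z=Z_i(s)$, $Z'=Z_i(s^i)$, $\sigma=\sigma_i$ and $m=\delta Q_{ii}=\delta k_ia_i$. Then $Z'=Z+\sigma m$, and

$$\Delta_i:=\Phi(s^i)-\Phi(s)=\sigma Z+\frac m2=\sigma\,\frac{Z+Z'}2.\tag{5}$$

Combining (4) and (5),

$$\mathcal L\Phi=\frac\delta2\sum_ik_ia_i\nu_i.\tag{6}$$

Dynkin's formula gives (1), since $\mathbb E_s\int_0^\infty\nu_i\,dt=\mathbb E_s[\chi_i]$.

For (ii), set

$$h(v)=\int_0^1e^{-vt}\,dt,\qquad \kappa_\lambda(v)=\int_0^ve^{-\lambda t}\,dt=v\,h(\lambda v).$$

Using (4) again,

$$\mathcal L\kappa_\lambda(\Phi)=e^{-\lambda\Phi}\sum_i\nu_i\bigl[\kappa_\lambda(\Delta_i)-\sigma_iZ_i\bigr].\tag{7}$$

Each bracket is continuous and decreasing in $\lambda$. We claim that it vanishes at some $\lambda$ between $m/Z^2$ and $m/Z'^2$.

Put $q=Z'/Z>0$. By (5), the bracket equals $\Delta_i\bigl[h(\lambda\Delta_i)-2/(1+q)\bigr]$, and $m\Delta_i=(Z'^2-Z^2)/2$. It therefore suffices to show that

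$$h\Bigl(\frac{q^2-1}2\Bigr)\le\frac2{1+q}\le h\Bigl(\frac{1-q^{-2}}2\Bigr).$$

Equality holds at $q=1$. Otherwise the left side equals $2/(1+q)$ times the mean of $te^{(1-t^2)/2}$ between $1$ and $q$, and this function is at most $1$. For the right side, Jensen's inequality gives $h(v)\ge e^{-v/2}$, and $(1-q^{-2})/2\le\ln q$. The right side is thus at least $q^{-1/2}\ge2/(1+q)$. This proves the claim.

Both $m/Z^2$ and $m/Z'^2$ lie in $[\lambda_-,\lambda_+]$. By (7), $\kappa_\lambda(\Phi)$ is a submartingale for $\lambda\le\lambda_-$ and a supermartingale for $\lambda\ge\lambda_+$. Optional stopping gives (2). ∎

### Proof of Theorem 2 and its corollaries

We have $0<D_i\le1+\delta r$ and $D_i(\mathbf 1)=1+\delta(r-1)\ge1$. Since $\Phi$ is quadratic with gradient $(k_iD_i)$,

$$\Phi(s)\ge\tfrac12K(s),\qquad \Phi(\mathbf 1)-\Phi(s)=\tfrac12\sum_ik_i(1-s_i)\bigl(D_i(s)+D_i(\mathbf 1)\bigr)\ge\tfrac12K(\mathbf 1-s).\tag{8}$$

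If $r>r_+$, take $\lambda=2\gamma$ in (2). The lower bound is at least $1-e^{-2\gamma\Phi(s)}$, which gives (a). If $r<r_-$, take $\lambda'=-2\gamma$. The upper bound is at most $e^{-2\gamma(\Phi(\mathbf 1)-\Phi(s))}$, which gives (b).

The state with a single cooperator at $i$ has $\Phi=k_i(1+\delta a_i/2)$. If all $a_i=0$, then $D_i$ does not depend on $s_i$, and (c) follows from (1) and (8). If all $a_i\le0$, then (1) bounds the fixation probability from this state by $k_i/K$, so $\rho_{\rm C}\le1/N$.

For $r>r_+$, use (2) with $\lambda=2\gamma$ and the inequalities $1+v/2\le1/h(v)\le1+v$ for $v\ge0$:

$$N\rho_{\rm C}\ge\sum_i\frac{k_i\,h(2\gamma k_i)}{\Phi(\mathbf 1)\,h(2\gamma\Phi(\mathbf 1))}\ge\frac{K/\Phi(\mathbf 1)+\gamma K}{1+2\gamma k_{\max}}\ge\frac{1-\delta(r-1)/2+\gamma K}{1+2\gamma k_{\max}}.$$

The last expression exceeds $1$ under the condition in (d). ∎

For Corollary 1, let $n_{ij}$ be the number of hyperedges containing both $i$ and $j$. Then $p_{ij}=n_{ij}/(kg)$ and

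$$\sum_jn_{ij}^2=\sum_{e,e'\ni i}|e\cap e'|=kg\bigl(1+(k-1)C_i\bigr).$$

Hence $r_i=k^2g/\sum_jn_{ij}^2=k/(1+(k-1)C_i)$. For the last two rows of Table 2, the sum $\sum_jn_{ij}^2$ equals $(2d+1)^2+8d^2+2d$ and $6^d$, respectively. ∎

For Corollary 2, every $i\in e$ has $z_i\ge y_e/k$. Thus $\bar f_e\ge(r/k-1)y_e\ge0$, and every $\delta>0$ is admissible. Moreover, $p_{ji}\ge1/(kg_e)$ whenever $i,j\in e$, so

$$p^{(2)}_{ii}=\sum_{e\ni i}\frac1{k_ig_e}\sum_{j\in e}p_{ji}\ge\frac{p_{ii}}k.$$

It follows that $a_i\ge(r-k)/(kg_{\max})$ and $\gamma\ge\gamma_0$, and Theorem 2(a) applies. For the last assertion, take the axis-parallel lines of $\{1,\dots,g\}^k$ as hyperedges. Then $r_c=kg/(k+g-1)>r$ for large $g$, and Theorem 2(d) applies. ∎

### Two lemmas for large groups

From now on all orders are at least $g$, $1\le r\le R$ and $0<\delta\le\delta_0<1$. In particular $p_{ij}\le1/g$, $|a_i|\le R/g$ and $1-\delta_0\le F_i\le1+R$. The constants $c,C>0$, and those in $O(\cdot)$, depend only on $R$ and $\delta_0$ and may change from line to line. For binary $s$ define

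$$n_i=|z_i-s_i|=\sum_jp_{ij}|s_j-s_i|,\qquad I=\sum_ik_in_i=2\langle s,(1-P)s\rangle.$$

All five rules satisfy $\nu_i\le Cn_i$.

**Lemma 1.** *Let $C_0\ge1$ and $0<\beta\le C_0$. Suppose that $\nu_i\le C_0n_i$ and $|G(s^i)-G(s)|\le C_0k_i$ for all $i$ and $s$. Put $\lambda=\beta/(C_0^3k_{\max})$.*

*If $\mathcal LG\ge\beta I$ in every state, then $1-\rho(s)\le e^{-\lambda(G(s)-G(\mathbf 0))}$.*

*If $\mathcal LG\le-\beta I$ in every state, then $\rho(s)\le e^{-\lambda(G(\mathbf 1)-G(s))}$.*

*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$. In the first case,

$$\mathcal Le^{-\lambda G}\le e^{-\lambda G}\bigl(-\lambda\beta+\lambda^2C_0^3k_{\max}\bigr)I=0,$$

and optional stopping gives the bound. In the second case use $e^{\lambda G}$. ∎

Write $\operatorname{osc}$ for the maximum minus the minimum of a finite sequence.

**Lemma 2.** *Fix $\ell\ge1$ and $\eta>0$. For all sufficiently large $\Lambda$, every sequence $v_0,\dots,v_\ell\in[0,1]$ satisfies, with $u_j=e^{\Lambda v_j}$,*

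$$\operatorname{osc}(u)\operatorname{osc}(v)\le\eta\Lambda\sum_{j=1}^\ell(u_j-u_{j-1})(v_j-v_{j-1}).$$

*Proof.* Put $t_j=\Lambda(\max v-v_j)$ and $\tau=\max_jt_j\le\Lambda$. The assertion is

$$(1-e^{-\tau})\frac\tau\Lambda\le\eta E,\qquad E=\sum_j(e^{-t_{j-1}}-e^{-t_j})(t_j-t_{j-1}).$$

This is clear if $E\ge1/\eta$, so suppose that $E<1/\eta$. Since $(1-e^{-x})x\ge x-1$, any two adjacent values $t\le t'$ satisfy $t'\le t+1+e^t/\eta$. Some $t_j$ is zero, so iterating gives $\tau\le\tau_0(\ell,\eta)$. Some step has size at least $\tau/\ell$, and hence $E\ge e^{-\tau_0}\tau^2/\ell^2$. The left side is at most $\tau^2/\Lambda$, so any $\Lambda\ge\ell^2e^{\tau_0}/\eta$ suffices. ∎

### Proof of Theorem 3

We add small corrections to $\Phi$ that replace $a$ in (6) by its average. The errors are controlled by the variation between neighboring groups,

$$J=\langle s,P(1-P)s\rangle=\sum_ik_i\operatorname{Var}_i(y).$$

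Here $\operatorname{Var}_i$ and $\operatorname{Cov}_i$ refer to a hyperedge drawn with probabilities $q_{ie}$.

**Step 1: comparison with neutral averaging.** By Table 1,

$$\sigma_i\nu_i=\sum_{e\ni i}q_{ie}\frac{\bar F_e}{D_i}(y_e-s_i)+O(n_i/g)=z_i-s_i+\frac{\operatorname{Cov}_i(\bar F,y)}{D_i}+O(n_i/g).\tag{9}$$

The spectral theorem gives

$$\sum_ik_i\operatorname{Var}_i(\bar F)=\delta^2\langle s,(rP-1)^2P(1-P)s\rangle\le R^2J.$$

Hence $\sum_ik_i|\operatorname{Cov}_i(\bar F,y)|\le RJ$ by Cauchy–Schwarz.

Call a smooth function $G$ on $[0,1]^N$ *$M$-regular* if $|\partial_jG|\le CMk_j$ and $|\partial_j^2G|\le CMk_j/g$ for all $j$. Put $\mathcal DG=\sum_j(z_j-s_j)\partial_jG$. For an $M$-regular function, Taylor's formula and (9) give

$$\mathcal LG=\mathcal DG+O\bigl(M(J+I/g)\bigr).\tag{10}$$

Suppose that $\|b\|_\infty\le M$, and that $A,A'$ are power series in $P$ whose coefficients have absolute sum at most $C$. Then $\langle b,As\rangle$ and $\langle b,(As)(A'Ps)\rangle$ are $M$-regular, because $\sum_ik_i|A_{ij}|\le Ck_j$ and $|(A'P)_{ij}|\le C/g$.

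**Step 2: variation between groups dissipates.** Let

$$V=\frac1\Lambda\sum_ew_eg_e\bigl(e^{\Lambda y_e}-1\bigr),\qquad u_e=e^{\Lambda y_e}.$$

We show that, for a suitable $\Lambda$ depending only on $R$ and $\delta_0$,

$$\mathcal LV\le-J+CI/g.\tag{11}$$

We have $\partial_iV=k_i\sum_{e\ni i}q_{ie}u_e$ and $|\partial_i^2V|\le\Lambda e^\Lambda k_i/g$. The first equality in (9) gives $\mathcal LV=S+O_\Lambda(I/g)$, where

$$S=\sum_ik_i\sum_{e,e'\ni i}q_{ie}q_{ie'}\frac{\bar F_{e'}}{D_i}\,u_e\,(y_{e'}-y_e).$$

Here we replaced $s_i$ by $y_e$, which is allowed because $\sum_{e'}q_{ie'}\bar F_{e'}=D_i$ and $\sum_{i\in e}(y_e-s_i)=0$.

Pair the terms $(e,e')$ and $(e',e)$, with $y_e\ge y_{e'}$. Apart from the factor $k_iq_{ie}q_{ie'}$, their sum is

$$-\frac{y_e-y_{e'}}{D_i}\Bigl[(u_e-u_{e'})\bar F_{e'}+u_{e'}(\bar F_{e'}-\bar F_e)\Bigr].$$

Since $\Lambda u_{e'}(y_e-y_{e'})\le u_e-u_{e'}$, this is at most

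$$-c\,(u_e-u_{e'})(y_e-y_{e'})+\frac C\Lambda\,|u_e-u_{e'}|\,|\bar F_e-\bar F_{e'}|,$$

with $c$ and $C$ independent of $\Lambda$.

Consider the walk on hyperedges that chooses a uniform member $i$ and then moves to $e'$ with probability $q_{ie'}$. It is reversible with stationary law $w_eg_e/K$. Let $e_0,\dots,e_3$ be a stationary path. Each consecutive pair has law $K^{-1}\sum_ik_iq_{ie}q_{ie'}$. Since $\bar f_e=r\,\mathbb E[y_{\rm next}\mid e]-y_e$, reversibility gives

$$|\bar F_{e_1}-\bar F_{e_2}|\le(R+1)\,\mathbb E\bigl[\operatorname{osc}(y_{e_0},\dots,y_{e_3})\mid e_1,e_2\bigr].$$

Put $\mathcal E=K\,\mathbb E[(u_{e_1}-u_{e_2})(y_{e_1}-y_{e_2})]$, and note that $\mathcal E\ge2\Lambda J$. Lemma 2 with $\ell=3$ yields $S\le(-c+C\eta)\mathcal E$. Choosing $\eta$ small and then $\Lambda$ large gives $S\le-J$, which proves (11).

**Step 3: averaging the coefficients.** Let $\varphi=\sum_{t<T}P^ta$, so that $a+(P-1)\varphi=P^Ta$.

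For the version with $\bar a$, let instead $\varphi=\sum_{t\ge0}P^t(a-\bar a\mathbf 1)$, so that $a+(P-1)\varphi=\bar a\mathbf 1$. The total variation distance from $\pi$ after at least $j\,t_{\rm mix}$ steps is at most $2^{-j}$ (ref. [23], Section 4.5), so $\|\varphi\|_\infty\le4t_{\rm mix}\|a\|_\infty$. In both cases

$$M:=\|a\|_\infty+\|\varphi\|_\infty\le4R(T+1)/g.$$

Put $\omega=s-z$. For binary $s$ we have $n=2z(1-z)+(1-2z)\omega$. Hence (6) and (9) give

$$\mathcal L\Phi=\delta\langle a,z(1-z)\rangle+\tfrac\delta2\langle a,(1-2z)\omega\rangle+O\bigl(\delta M(J+I/g)\bigr).\tag{12}$$

Let $v=(2-P)^{-1}P\omega$, and define

$$W=\langle a,\;s-2sz+z^2+2\omega v\rangle,\qquad U=\langle\varphi,z(1-z)\rangle.$$

Both are $M$-regular by Step 1. From $\mathcal Ds=-\omega$ we get $\mathcal Dz=-P\omega$, $\mathcal D\omega=-(1-P)\omega$ and $\mathcal Dv=-(1-P)v$. Therefore

$$\mathcal D(s-2sz+z^2)=-(1-2z)\omega+2\omega(P\omega),\qquad \mathcal D(\omega v)=-\omega(P\omega)+v(P\omega).$$

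Since $\langle v,v\rangle\le\langle P\omega,P\omega\rangle\le J$, we obtain

$$\mathcal DW=-\langle a,(1-2z)\omega\rangle+O(MJ).$$

Next, $(1-2z_i)(z_j-z_i)=z_j(1-z_j)-z_i(1-z_i)+(z_j-z_i)^2$ and $\sum_{i,j}k_ip_{ij}(z_j-z_i)^2\le2J$. Thus

$$\mathcal DU=\langle(P-1)\varphi,z(1-z)\rangle+O(MJ).$$

Together with (10) and (12), these identities give a constant $C_1$ such that

$$\Bigl|\mathcal L\bigl(\Phi+\tfrac\delta2W+\delta U\bigr)-\delta\langle a+(P-1)\varphi,\;z(1-z)\rangle\Bigr|\le C_1\delta M(J+I/g).\tag{13}$$

**Step 4: fixation.** In case (a), set

$$G=\Phi+\tfrac\delta2W+\delta U-C_1\delta MV.$$

We have $\langle\mathbf 1,z(1-z)\rangle=\langle s,(1-P^2)s\rangle\ge I/2$. By (11) and (13),

$$\mathcal LG\ge\delta\bigl(\varepsilon/2-CM/g\bigr)I\ge\delta\varepsilon I/4,$$

provided that $C_*$ is large.

The hypothesis also forces $\varepsilon\le\|a\|_\infty\le R/g$, and hence $M\le4R^2/C_*$. By (5), changing $s_i$ from $0$ to $1$ raises $\Phi$ by between $(1-\delta_0)k_i$ and $(1+R)k_i$. The corrections change by $O(Mk_i)$. For large $C_*$, therefore, $G$ rises by between $ck_i$ and $Ck_i$. In particular $G(s)-G(\mathbf 0)\ge cK(s)$, and Lemma 1 proves (a).

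In case (b), reverse the sign of the term containing $V$. Then $\mathcal LG\le-\delta\varepsilon I/4$ and $G(\mathbf 1)-G(s)\ge cK(\mathbf 1-s)$, and Lemma 1 applies again. ∎

### Proof of Theorem 4

We first find a decreasing function for the deterministic version of the dynamics. We then compose it with the deterministic flow, which smooths it enough to control single strategy changes.

**Step 1: a common form for the four rules.** Let $b_{ie}=q_{ie}/(g_e-1)$ for HDB and HPC, and $b_{ie}=q_{ie}/g_e$ for HIM and GIC. For HDB, HIM, HPC and GIC respectively, let

$$H_{ije}=(\tilde PF)_i,\qquad (PF)_i,\qquad 2-\delta+\delta r(z_i+z_j),\qquad \bar F_e.$$

Put $F^0_j=1+\delta rz_j$. These quantities are affine in $s$ and lie between $c$ and $C$ on the whole cube $[0,1]^N$. With sums over $e\ni i$ and $j\in e\setminus\{i\}$, define

$$A_i=\sum_{e,j}b_{ie}\frac{s_j(F^0_j-\delta)}{H_{ije}},\qquad B_i=\sum_{e,j}b_{ie}\frac{(1-s_j)F^0_j}{H_{ije}},$$

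$$X_i=(1-s_i)A_i-s_iB_i=\sum_{e,j}b_{ie}\frac{(s_j-s_i)F^0_j-\delta(1-s_i)s_j}{H_{ije}}.\tag{14}$$

At binary states $X_i=\sigma_i\nu_i$. On the cube $c\le A_i+B_i\le C$. Moreover, $k_ib_{ie}$ depends only on $e$, and $p_{ij}\le\sum_{e\ni i,j}b_{ie}\le\tilde p_{ij}$ for $i\ne j$.

**Step 2: a decreasing function.** Let $u_i=e^{\Lambda s_i}$ and

$$Y(s)=\sum_ik_i\Bigl(s_i+\frac\delta\Lambda(u_i-1)\Bigr).$$

We show that, for a suitable $\Lambda$ depending only on $R$ and $\delta_0$,

$$\nabla Y\cdot X\le-c\,\delta\sum_ik_i\min(s_i,1-s_i)\qquad\text{on }[0,1]^N.\tag{15}$$

Put $\vartheta_{ije}=F^0_j/H_{ije}$, and consider first the part of (14) containing $s_j-s_i$. Pair the terms $(i,j,e)$ and $(j,i,e)$, with $s_i\ge s_j$. Apart from the factor $k_ib_{ie}$, their contribution to $\nabla Y\cdot X$ is

$$-(s_i-s_j)\bigl[\delta(u_i-u_j)\vartheta_{ije}+(1+\delta u_j)(\vartheta_{ije}-\vartheta_{jie})\bigr].$$

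Since $1+\delta u_j\le2u_j$, this is at most

$$-c\,\delta\,(u_i-u_j)(s_i-s_j)+\frac2\Lambda\,|u_i-u_j|\,|\vartheta_{ije}-\vartheta_{jie}|.$$

From the definitions,

$$|\vartheta_{ije}-\vartheta_{jie}|\le C\delta\sum_{\Pi\in\{P,\,P^2,\,\tilde P,\,\tilde PP\}}|(\Pi s)_i-(\Pi s)_j|.$$

For each $\Pi$, draw $(i,j)$ with probability $k_i\tilde p_{ij}/K$ and extend both ends independently by the steps that make up $\Pi$. The resulting path has at most five steps, each distributed as a stationary step of $P$ or $\tilde P$. Given $(i,j)$, the difference $|(\Pi s)_i-(\Pi s)_j|$ is at most the expected oscillation of $s$ along the path. By Lemma 2, the total contribution of the paired terms is at most

$$\delta(-c+C\eta)\sum_{i,j}k_i\tilde p_{ij}(u_i-u_j)(s_i-s_j),$$

with $c$ and $C$ independent of $\Lambda$. This is nonpositive for small $\eta$ and large $\Lambda$, which we now fix.

After symmetrization, the remaining part of (14) contributes at most

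$$-c\,\delta\sum_{i,j}k_i\tilde p_{ij}\bigl[(1-s_i)s_j+s_i(1-s_j)\bigr].$$

The bracket is at least $\min(s_i,1-s_i)$, which proves (15).

**Step 3: smoothing by the flow.** Let $x(t)$ solve $\dot x=X(x)$ with $x(0)=s$. The cube is invariant. For $T\ge1$, to be chosen, put

$$G(s)=Y(x(T)),\qquad \Gamma_l(s)=\exp\Bigl(-\int_0^T(A_l+B_l)(x(t))\,dt\Bigr)\in[e^{-CT},e^{-cT}].$$

Constants written $C_T$ may also depend on $T$. We claim that on the cube

$$|\partial_lG|\le C_Tk_l,\qquad |\partial_l^2G|\le\delta k_l\bigl(C\,\Gamma_l^2+C_T/g\bigr),\qquad |\partial_l\Gamma_l|\le C_T/g.\tag{16}$$

We use the two norms

$$\|\xi\|_1=\sum_ik_i|\xi_i|,\qquad \|\xi\|_*=\max_e\frac1{g_e}\sum_{i\in e}|\xi_i|.$$

Write $d$ for the differential, and put $m_{ije}=|dF^0_j[\xi]|+|dH_{ije}[\xi]|$. Each of these differentials is $\delta$ times a bounded combination of averages of $\xi$ over hyperedges, possibly with one vertex omitted. Hence

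$$m_{ije}\le C\delta\|\xi\|_*,\qquad \sum_{i,e,j}k_ib_{ie}m_{ije}\le C\delta\|\xi\|_1,$$

where the second bound uses the stationarity of $k$ for $P$ and $\tilde P$. Differentiating (14) gives

$$dX_i[\xi]=-(A_i+B_i)\xi_i+E_i,\qquad |E_i|\le C\sum_{e,j}b_{ie}\bigl(|\xi_j|+m_{ije}\bigr),$$

$$|d^2X_i[\xi,\xi]|\le C\sum_{e,j}b_{ie}\bigl[(|\xi_i|+|\xi_j|)m_{ije}+m_{ije}^2+\delta|\xi_i||\xi_j|\bigr].$$

Consequently

$$\|E\|_\infty\le C\|\xi\|_*,\qquad \|E\|_1\le C\|\xi\|_1,\qquad \|d^2X[\xi,\xi]\|_1\le C\delta\|\xi\|_*\|\xi\|_1.$$

Now take $\xi=\partial x/\partial s_l$ and $\zeta=\partial^2x/\partial s_l^2$. They satisfy $\dot\xi=dX[\xi]$ and $\dot\zeta=dX[\zeta]+d^2X[\xi,\xi]$. Initially $\|\xi\|_1=k_l$, $\|\xi\|_*\le1/g$ and $\zeta=0$. Gronwall's inequality gives, on $[0,T]$,

$$\|\xi\|_1\le C_Tk_l,\qquad \|\xi\|_*\le C_T/g,\qquad \|\zeta\|_1\le C_T\delta k_l/g.$$

Variation of constants gives $|\xi_i(T)-\Gamma_l\mathbf 1_{i=l}|\le C_T/g$, and therefore

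$$\sum_ik_i\xi_i(T)^2\le k_l\bigl(\Gamma_l^2+C_T/g\bigr).$$

With all quantities evaluated at time $T$,

$$\partial_lG=\sum_ik_i(1+\delta u_i)\xi_i,\qquad \partial_l^2G=\sum_ik_i\bigl[\delta\Lambda u_i\xi_i^2+(1+\delta u_i)\zeta_i\bigr].$$

This proves the first two bounds in (16). The third follows from $|d(A_l+B_l)[\xi]|\le C\|\xi\|_*$.

**Step 4: the stochastic drift is negative.** For binary $s$ we have

$$\min\bigl(x_l(T),1-x_l(T)\bigr)\ge c\,\Gamma_ln_l.\tag{17}$$

To see this, suppose that $s_l=1$. Since $\dot x_l=A_l-(A_l+B_l)x_l$, we get $x_l(T)\ge\Gamma_l$ and $1-x_l(T)\ge\Gamma_l\int_0^1B_l\,dt$. For $t\le1$ we have $1-x_j(t)\ge e^{-C}(1-s_j)$, so $B_l\ge cn_l$. The case $s_l=0$ is symmetric.

The flow property gives $(\nabla G\cdot X)(s)=(\nabla Y\cdot X)(x(T))$. Apply Taylor's formula to each strategy change, and use (15), (16), (17) and $\nu_l\le Cn_l$. This yields

$$\mathcal LG(s)\le\delta\sum_lk_ln_l\bigl(-c\,\Gamma_l+C\,\Gamma_l^2+C_T/g\bigr),$$

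with $c$ and $C$ independent of $T$. Choose $T$ so large that $C\,\Gamma_l\le c/2$ always. Since $\Gamma_l\ge e^{-CT}$, we can then choose $g_0$ so that $\mathcal LG\le-c'\delta I$ whenever $g\ge g_0$, with $c'>0$ depending only on $R$ and $\delta_0$.

Finally,

$$G(\mathbf 1)-G(s)\ge\sum_ik_i\bigl(1-x_i(T)\bigr)\ge e^{-CT}K(\mathbf 1-s).$$

Lemma 1 completes the proof. ∎

## References

[1] Ohtsuki, H., Hauert, C., Lieberman, E. & Nowak, M. A. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* **441**, 502–505 (2006).

[2] Wang, D., Yi, P., Hong, Y., Chen, J. & Yan, G. Evolutionary game on any hypergraph. arXiv:2404.03305 (2024).

[3] Wang, D., Yi, P., Hong, Y., Chen, J. & Yan, G. Emergence of cooperation promoted by higher-order strategy updates. arXiv:2501.15698 (2025).

[4] Wang, D., Yi, P., Yan, G. & Fu, F. When groups attract: coevolutionary dynamics of cooperation and individual- and group-based imitating rules. arXiv:2609.33556 (2026).

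[5] Chen, Y.-T. Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs. *Ann. Appl. Probab.* **23**, 637–664 (2013).

[6] Allen, B. et al. Evolutionary dynamics on any population structure. *Nature* **544**, 227–230 (2017).

[7] McAvoy, A. & Allen, B. Fixation probabilities in evolutionary dynamics under weak selection. *J. Math. Biol.* **82**, 14 (2021).

[8] Sheng, A., Su, Q., Wang, L. & Plotkin, J. B. Strategy evolution on higher-order networks. *Nat. Comput. Sci.* **4**, 274–284 (2024).

[9] Lin, B. et al. A unified framework for imitation dynamics on higher-order networks. arXiv:2602.09503 (2026).

[10] Sheng, A. et al. Hyperedge approximation for stochastic processes on higher-order networks. arXiv:2605.23444 (2026).

[11] Cox, J. T., Durrett, R. & Perkins, E. A. Voter model perturbations and reaction diffusion equations. *Astérisque* **349** (2013).

[12] Traulsen, A., Nowak, M. A. & Pacheco, J. M. Stochastic dynamics of invasion and fixation. *Phys. Rev. E* **74**, 011909 (2006).

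[13] Ohtsuki, H. & Nowak, M. A. Evolutionary games on cycles. *Proc. R. Soc. B* **273**, 2249–2256 (2006).

[14] Traulsen, A., Shoresh, N. & Nowak, M. A. Analytical results for individual and group selection of any intensity. *Bull. Math. Biol.* **70**, 1410–1424 (2008).

[15] Evilsizor, S. & Lanchier, N. Evolutionary games on the lattice: death-birth updating process. arXiv:1506.07233 (2015).

[16] Chowdhury, A. Protected domains and cooperative invasion on weighted networks. arXiv:2609.10463 (2026).

[17] Ibsen-Jensen, R., Chatterjee, K. & Nowak, M. A. Computational complexity of ecological and evolutionary spatial dynamics. *Proc. Natl. Acad. Sci. USA* **112**, 15636–15641 (2015).

[18] Kimura, M. On the probability of fixation of mutant genes in a population. *Genetics* **47**, 713–719 (1962).

[19] Olson, M. *The Logic of Collective Action* (Harvard Univ. Press, 1965).

[20] Monk, T., Green, P. & Paulin, M. Martingales and fixation probabilities of evolutionary graphs. *Proc. R. Soc. A* **470**, 20130730 (2014).

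[21] Kushner, H. J. *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).

[22] Ladyzhenskaya, O. A. & Ural'tseva, N. N. *Linear and Quasilinear Elliptic Equations* (Academic Press, 1968).

[23] Levin, D. A. & Peres, Y. *Markov Chains and Mixing Times*, 2nd edn (American Mathematical Society, 2017).
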